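\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\spt}{\operatorname{spt}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\drr}{\frac{dr}{r}}
\allowdisplaybreaks

\title{An individual friendship paradox for geometric graphs,\\
on average over the radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The friendship paradox concerns the average node, and in a given graph it can fail for almost every individual. We show that in geometric graphs it holds for almost every individual, up to a small error, once the relative bias of a node is accumulated over the logarithm of the connection radius. For any $n\ge16$ points of any metric space and any $\lambda\ge1$, all but $2ne^{-\lambda}$ nodes have cumulative bias at least half of their cumulative degree irregularity minus $C\lambda\log\log n$, where $C$ is an absolute constant. Among metric spaces, both the factor $\log\log n$ and the exponential tail are optimal up to constants. We then determine the case of equality for random geometric graphs with an arbitrary node distribution in a Euclidean space of fixed dimension. When the degrees diverge and the radius runs over a growing number of scales, the average bias of a node tends to zero in probability if and only if the distribution looks like Lebesgue measure on a subspace at most of these scales. The friendship paradox index can stay bounded over these scales only in that case. On an Ahlfors regular fractal of noninteger dimension, the index is at least of the order of the mean degree for a positive proportion of the radii.
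\end{abstract}

\section{Introduction}

The friendship bias $\Delta_i$ of a node is the mean degree of its neighbors minus its own degree $d_i$. The friendship paradox \cite{F91,CKN21} says that the average $\mathcal F_n$ of these biases, called the friendship paradox index, is nonnegative in every graph. It says nothing about a particular node. In a complete graph with one edge removed, all nodes but two have negative bias.

Much of the mathematical work on the subject asks how many nodes experience the paradox, and how strong it is; see \cite{LJ26} for a survey. Hazra, den Hollander and Parvaneh \cite{HHP25} studied the proportion of nodes with nonnegative bias in locally tree-like graphs, and \cite{HP26} gives large deviations for such proportions in Galton--Watson trees. A majority version of the paradox is discussed in \cite{KHL14}.

In a geometric graph the nodes are points of a metric space, and two nodes are joined when their distance is at most a radius $r$. Sampling the points independently gives a random geometric graph (RGG). Yuan \cite{Y24} obtained the limiting distribution of $\mathcal F_n$ for a dense uniform RGG. For a smooth positive density $f$ on the circle, with $r\to0$ and $nr\to\infty$, Yuan \cite{Y26} proved that
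\begin{equation}\label{yuan}
\mathcal F_n=\Big(\frac14+\frac{nr^3}{3}\int_0^1f'(x)^2dx\Big)(1+o_P(1)).
\end{equation}
This is our starting point. The index in (\ref{yuan}) is negligible compared with the degree $nr$. Moreover, the expansions in \cite[Lemma 2.3]{Y26} show that, for large degrees, the ratio $\Delta_i/d_i$ at a point $x$ is about $r^2(f^3)''(x)/(18f^3(x))$. This can be negative outside an arbitrarily short arc. Two questions follow. Does geometry force any form of the paradox on individual nodes? And which node distributions make the paradox negligible?

We answer both by following one node as the radius varies. Let $\beta_i(r)=\min\{\Delta_i/d_i,1\}$, and let $\sigma_i(r)$ be the mean of $(d_j-d_i)^2/(d_j+d_i)^2$ over the neighbors $j$ of $i$. Theorem \ref{thm1} states that, for any $n\ge16$ points of any metric space and any $\lambda\geq1$,
\begin{equation}\label{intro}
\int_0^\infty\beta_i(r)\drr\ \ge\ \frac12\int_0^\infty\sigma_i(r)\drr-C\lambda\log\log n
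\end{equation}
for all but $2ne^{-\lambda}$ nodes. The error term is optimal among metric spaces, and there is also a majority version. For samples from the classical fractals, the integral on the right is at least of order $\log n$ and dominates the error.

Theorem \ref{thm2} identifies the case of equality for an RGG in $\R^D$ with diverging degrees. The node distribution is arbitrary: it need not have a density, a dimension or a doubling property. The bias, averaged over a growing number of scales, vanishes asymptotically if and only if the distribution is flat at most of these scales. As a consequence, the regime of bounded index seen in (\ref{yuan}) can extend over many scales only for such distributions.

The proof of (\ref{intro}) rests on one observation. The bias dominates the irregularity plus the divergence of a flow along the edges, and divergences at different radii behave like martingale differences. We prove an exponential inequality for them, modeled on those of Freedman \cite{Fr75} and Chang, Wilson and Wolff \cite{CWW85}. It uses no filtration or covering lemma, so its constants do not depend on the space.

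The case of equality draws on geometric measure theory. Averaging magnifications of a measure over scales, and the resulting invariance under translations, are ideas of M\"orters and Preiss \cite{MP98} and Hochman \cite{H10}. We prove the uniform version that we need. The use of analytic Gaussian convolutions comes from Kirchheim and Preiss \cite{KP02}, who studied measures giving equal mass to all balls of equal radius centered on the support. Marstrand \cite{M64} and, through square functions, \cite{TT15,CGLT16} deduce integer dimension or rectifiability by comparing the mass of a ball with a fixed power of its radius. Here the hypothesis is a signed average of degree comparisons, and no dimension is specified.

Section \ref{pre} contains the definitions and the lemmas. Section \ref{metric} treats general metric spaces and Section \ref{euclid} treats Euclidean space. The main theorems are stated and proved in Section \ref{main}, and the lemmas are proved in Section \ref{proofs}.

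\medskip

Notations: $B(x,r)$ is a closed ball, $I[E]$ is the indicator of $E$, and $\spt\mu$ is the support of $\mu$. The symbols $O_P$ and $o_P$ have their usual meaning. A \emph{window} is an interval $W=[r_0,r_1]\subset(0,\infty)$, and its \emph{length} is $T=\log(r_1/r_0)$. For a function $u$ of the radius, $\overline u=T^{-1}\int_Wu(r)\,dr/r$. Proportions of radii refer to the measure $dr/r$.

\section{Preliminaries}\label{pre}

\begin{Definition}
Let $x_1,\dots,x_n$ be points, not necessarily distinct, of a metric space with distance $\rho$. The geometric graph of radius $r$ has $A_{ii}=0$, $A_{ij}=I[\rho(x_i,x_j)\le r]$ for $i\ne j$, and degrees $d_i=d_i(r)=\sum_jA_{ij}$. In the RGG $\mathcal G_n(\mu,r)$ the points are independent samples $X_1,\dots,X_n$ from a Borel probability measure $\mu$ on Euclidean space $\R^D$. The same points are used for all radii.
\end{Definition}

The model of \cite{Y26} is obtained from a circle in $\R^2$, since chord length is an increasing function of the distance along the circle.

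\begin{Definition}
The bias of node $i$, its relative bias and the friendship paradox index are
\[
\Delta_i=\frac1{d_i}\sum_jA_{ij}d_j-d_i,\qquad
\beta_i=\min\Big\{\frac{\Delta_i}{d_i},1\Big\},\qquad
\mathcal F_n=\frac1n\sum_i\Delta_i.
\]
For adjacent nodes put $\phi_{ij}=(d_j-d_i)/(d_j+d_i)$. For a function $\Psi=\Psi(\phi)$ on $[-1,1]$, put
\[
\av{\Psi}_i=\frac1{d_i}\sum_jA_{ij}\Psi(\phi_{ij}).
\]
The irregularity of node $i$ is $\sigma_i=\av{\phi^2}_i$. All these quantities are zero for an isolated node.
\end{Definition}

Thus $\beta_i\in[-1,1]$. The truncation only strengthens lower bounds for $\Delta_i/d_i$. Since $d_j/d_i-1=2\phi_{ij}/(1-\phi_{ij})\ge2\phi_{ij}$ and $2\phi-\phi^2\le1$, we have
\begin{equation}\label{basic}
\beta_i\ge\av{2\phi-\phi^2}_i=2\av{(1-\phi)\phi}_i+\sigma_i.
\end{equation}
The weight $(1-\phi_{ij})/d_i=2/(d_i+d_j)$ is symmetric in $i$ and $j$. Hence the first term on the right of (\ref{basic}) is the divergence of an antisymmetric flow, and it sums to zero over the nodes. Symmetrizing also gives
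\begin{equation}\label{index}
\mathcal F_n=\frac1{2n}\sum_{i,j}A_{ij}\frac{(d_i-d_j)^2}{d_id_j}\ge\frac2n\sum_id_i\sigma_i.
\end{equation}

For a locally finite measure $\nu$ on $\R^D$, the mass $m(x,r)=\nu(B(x,r))$ plays the role of the degree. Let $Y$ have the law of $\nu$ restricted to $B(x,r)$ and normalized, and let $q=m(Y,r)/m(x,r)$. Put
\[
\beta_\nu(x,r)=\min\{\E q-1,1\},\qquad \sigma_\nu(x,r)=\E\Big(\frac{q-1}{q+1}\Big)^2,
\]
and set both to zero if $m(x,r)=0$. Inequality (\ref{basic}) remains true with $\phi=(q-1)/(q+1)$.

Let $\mathcal P$ be the space of probability measures on $\R^D$. We metrize weak convergence by the supremum of $|\int f\,dp-\int f\,dp'|$ over $1$-Lipschitz functions $f$ with $|f|\le1$.

\begin{Definition}
Suppose that $w_\nu(x,r)=\int e^{-|z-x|/r}d\nu(z)$ is positive and finite. The view $\nu_{x,r}\in\mathcal P$ is the image of the probability measure $w_\nu(x,r)^{-1}e^{-|z-x|/r}d\nu(z)$ under $z\mapsto(z-x)/r$. An element of $\mathcal P$ is flat if it is proportional to $e^{-|z|}$ times Lebesgue measure on a linear subspace of some dimension $k\in\{0,\dots,D\}$. For $k=0$ this means the point mass at the origin. The distance from $\nu_{x,r}$ to the compact set of flat measures is denoted by $\alpha_\nu(x,r)$.
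\end{Definition}

So $\alpha_\mu(x,r)$ is small when $\mu$, seen from $x$ at scale $r$, is nearly uniform on a subspace. The exponential weight makes the view a Lipschitz function of $x$ for every measure. Our results on RGGs use the following assumption.

\begin{Assumption}\label{ass}
The dimension $D$ is fixed, and the graphs are $\mathcal G_n(\mu,r)$ with $r\in W_n=[r_n,R_n]$. The measure $\mu$ may depend on $n$. We assume that $R_n/r_n\to\infty$ and that $n\mu(B(X_1,r_n))\to\infty$ in probability.
\end{Assumption}

The last condition says that the degrees diverge. It holds for every fixed $\mu$ if $r_n\to0$ and $nr_n^D\to\infty$, because $\liminf_{r\to0}r^{-D}\mu(B(x,r))>0$ for $\mu$-almost every $x$.

We now state the lemmas, whose proofs are in Section \ref{proofs}. The first is the exponential inequality. Condition (\ref{slow}) replaces adaptedness: the sum accumulated up to $\ell$ units of time ago is nearly the same at the two ends of a current edge.

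\begin{Lemma}\label{expo}
Let $(\Omega,\mu)$ be a probability space, $T>0$, $\ell\ge1$ and $0<\gamma\le1$. For $t\in[0,T]$, let $k_t(x,y)\ge0$ be symmetric, let $a_t(x,y)\in[-1,1]$ be antisymmetric, and let $v_t(x)\in[0,2]$, all jointly measurable. Suppose that
\[
\int k_t(x,y)\,d\mu(y)\le1,\qquad\int a_t(x,y)^2k_t(x,y)\,d\mu(y)\le v_t(x).
\]
Put $g_t(x)=\int a_t(x,y)k_t(x,y)\,d\mu(y)$ and $Z_t=\int_0^t(g_u+\gamma v_u)\,du$, with $Z_t=0$ for $t\le0$. If
\begin{equation}\label{slow}
|Z_{t-\ell}(x)-Z_{t-\ell}(y)|^2\le v_t(x)+v_t(y)\qquad\text{whenever }k_t(x,y)>0,
\end{equation}
then
\[
\int\exp\Big(-\frac{\gamma Z_T}{20\ell}\Big)d\mu\le1.
\]
\end{Lemma}

The second lemma says that nearby nodes have similar neighborhoods.

\begin{Lemma}\label{near}
Let $\Psi$ be $L$-Lipschitz on $[-1,1]$ with $\Psi(0)=0$. Let $i\ne j$ and $\rho(x_i,x_j)\le\eta r$, where $0<\eta\le1/3$. Then $d_i(e^{-2\eta}r)\ge1$ and, with $\omega=\log\big(d_i(e^{2\eta}r)/d_i(e^{-2\eta}r)\big)$,
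\[
|\log d_i(r)-\log d_j(r)|\le\omega,\qquad|\av{\Psi}_i(r)-\av{\Psi}_j(r)|\le8L\omega.
\]
\end{Lemma}

For $p\in\mathcal P$ put $d\nu^p(z)=e^{|z|}dp(z)$, and define
\[
Sp=(\nu^p)_{0,1/2},\qquad\tau_yp=(\nu^p)_{y,1},\qquad w_p(y)=\int e^{|z|-|z-y|}dp(z).
\]
These maps are continuous in $(p,y)$, since they reweight $p$ by the positive bounded continuous functions $e^{-|z|}$ and $e^{|z|-|z-y|}$. If $p=\mu_{x,r}$, then $\nu^p$ is a multiple of the image of $\mu$ under $z\mapsto(z-x)/r$, and
\begin{equation}\label{views}
Sp=\mu_{x,r/2},\qquad\tau_yp=\mu_{x+ry,r},\qquad w_p(y)=\frac{w_\mu(x+ry,r)}{w_\mu(x,r)}.
\end{equation}
A \emph{test function} is a Lipschitz function $H:\mathcal P\times\R^D\to[-\frac12,\frac12]$ such that $H(p,y)=0$ whenever $|y|>R$, for some $R=R(H)\geq1$. It defines a bounded continuous function
\[
\mathcal DH(p)=\int\frac{H(p,y)-H(\tau_yp,-y)}{1+w_p(y)}\,dp(y).
\]

\begin{Lemma}\label{typical}
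Let $H$ be a test function. There are positive constants $C_D$ and $c_H$ such that, for every probability measure $\mu$ on $\R^D$, $T\ge1$ and $0<\gamma\le1$,
\begin{align}
\mu\Big\{x:\frac1T\int_0^T\!\!\int|z|\,d\mu_{x,e^{-t}}(z)\,dt>D+1\Big\}&\le C_De^{-T},\label{tight}\\
\mu\Big\{x:\Big|\frac1T\int_0^T\mathcal DH(\mu_{x,e^{-t}})\,dt\Big|>2\gamma\Big\}&\le2e^{-c_H\gamma^2T}.\label{transport}
\end{align}
\end{Lemma}

\begin{Lemma}\label{cont}
For $u\in\{\beta,|\beta|,\sigma\}$ put
\[
\widetilde u(p)=\frac12\int_\R u_{\nu^p}(0,e^{-t})\,e^{-|t|}dt.
\]
Then $\widetilde u$ is continuous at every $p\in\mathcal P$ with $0\in\spt p$.
\end{Lemma}

Call $p$ \emph{recurrent} if $S^{k_l}p\to p$ for some integers $k_l\to\infty$. Call it \emph{balanced} if $\widetilde\sigma(p)=0$. The next lemma is the source of flatness.

\begin{Lemma}\label{rigid}
If $0\in\spt p$, and $\tau_yp$ is recurrent and balanced for $p$-almost every $y$, then $p$ is flat.
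\end{Lemma}

The last lemma compares the random graph with its node distribution.

\begin{Lemma}\label{sample}
Under Assumption \ref{ass},
\[
\sup_{r\in W_n}\E\Big[|\beta_1(r)-\beta_\mu(X_1,r)|+|\sigma_1(r)-\sigma_\mu(X_1,r)|\Big]\to0.
\]
\end{Lemma}

\section{The cumulative bias in a metric space}\label{metric}

For odd $\Psi$, the quantities $\av{(1-\phi)\Psi}_i$ sum to zero over the nodes of any graph. In words, for a random node and a random friend, the friend is $q$ times more likely to have $q$ times the degree of the node than to have $1/q$ times that degree. The next proposition recovers this balance at almost every single node, with the sum over nodes replaced by an integral over radii.

\begin{Proposition}\label{prop1}
Consider $n\ge16$ points of a metric space and any interval $W\subset(0,\infty)$, possibly unbounded. Let $\Psi:[-1,1]\to[-1,1]$ be odd and $L$-Lipschitz, where $L\ge1$. Let $0<\gamma\le1$ and $\lambda\ge1$. Then all but at most $2ne^{-\lambda}$ nodes satisfy
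\[
\Big|\int_W\av{(1-\phi)\Psi}_i\drr\Big|\le2\gamma\int_W\av{\Psi^2}_i\drr+\frac{C\lambda}{\gamma}\log(L\log n),
\]
where $C$ is an absolute constant.
\end{Proposition}

{\bf Proof of Proposition \ref{prop1}:}
Below the smallest positive distance and above the largest one, the graph is a disjoint union of cliques and both integrands vanish. After rescaling we may therefore assume that $W=[e^{-T},1]$. Time $t$ corresponds to the radius $e^{-t}$.

{\bf Step 1: the data for Lemma \ref{expo}.}
Let $\mu$ be uniform on $\{1,\dots,n\}$. On the edges at time $t$ put
\[
k_t(i,j)=\frac n{d_i+d_j},\qquad a_t(i,j)=\Psi(\phi_{ij}),
\]
and let both be zero elsewhere. Then $\int k_t(i,\cdot)\,d\mu\le1$, $\int (a_t^2k_t)(i,\cdot)\,d\mu\le\av{\Psi^2}_i$, and $g_t(i)=\frac12\av{(1-\phi)\Psi}_i$.

We add to $\av{\Psi^2}_i$ a term that records recent changes of the degree. The function
\[
V_i(t)=\log n-\log\max\{d_i(e^{-t}),1\},\qquad t\in\R,
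\]
is nondecreasing and takes values in $[0,\log n]$. Its smoothed version and the right derivative of that version are
\[
U_i(t)=\frac1{2\log n}\int_{-\infty}^te^{(s-t)/2}V_i(s)\,ds,\qquad
U_i'(t)=\frac1{2\log n}\int_{(-\infty,t]}e^{(s-t)/2}dV_i(s).
\]
Both lie in $[0,1]$. Take
\[
v_t(i)=\av{\Psi^2}_i+U_i'(t),\qquad\ell=2\log(1000L\log n).
\]

{\bf Step 2: condition (\ref{slow}).}
Let $i$ and $j$ be adjacent at a time $t>\ell$. For $u\le t-\ell$, Lemma \ref{near} applies at the radius $e^{-u}$ with $\eta=e^{u-t}$ and
\[
\omega(u)=V_i(u+2e^{u-t})-V_i(u-2e^{u-t}).
\]
Fix $s$. If $u\le t-\ell$ and $|u-s|\le2e^{u-t}$, then $s\le t-\ell+1$ and $e^{u-t}\le2e^{s-t}$. So these $u$ form a set of length at most $8e^{s-t}$. By Fubini's theorem,
\[
J:=\int_{-\infty}^{t-\ell}\omega(u)\,du\le8\int_{(-\infty,t-\ell+1]}e^{s-t}dV_i(s)\le16e^{(1-\ell)/2}(\log n)\,U_i'(t).
\]
The function $\frac12(1-\phi)\Psi+\gamma\Psi^2$ is $4L$-Lipschitz and vanishes at zero. By Lemma \ref{near}, its contribution to $|Z_{t-\ell}(i)-Z_{t-\ell}(j)|$ is at most $32LJ$. The same lemma gives $|V_i(u)-V_j(u)|\le\omega(u)$. Hence $|U_i-U_j|\le J/2$ at the times $0$ and $t-\ell$. Altogether,
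\[
|Z_{t-\ell}(i)-Z_{t-\ell}(j)|\le33LJ\le U_i'(t),
\]
since $33\cdot16\sqrt e<1000$. As $U_i'(t)^2\le v_t(i)$, condition (\ref{slow}) holds.

{\bf Step 3: conclusion.}
By Lemma \ref{expo} and Markov's inequality, all but at most $ne^{-\lambda}$ nodes have $Z_T(i)\ge-20\lambda\ell/\gamma$. Since $\int_0^TU_i'\,dt\le1$, these nodes satisfy
\[
\int_W\av{(1-\phi)\Psi}_i\drr\ge-2\gamma\int_W\av{\Psi^2}_i\drr-2-\frac{40\lambda\ell}\gamma.
\]
Applying this also to $-\Psi$ proves the proposition. \qed

\medskip

The error term cannot be improved in general.

\begin{Proposition}\label{sharp}
For every integer $\lambda\ge1$ there are arbitrarily large $n$ and $n$-point metric spaces in which at least $2^{-\lambda}n$ nodes satisfy
\[
\int_0^\infty\beta_i(r)\drr\le-\frac\lambda{24}\log\log n.
\]
\end{Proposition}

{\bf Proof of Proposition \ref{sharp}:}
Let $k\ge\max\{\lambda,3\}$. Take the complete binary tree of depth $k$ with edges of length $1/2$, and attach an edge of length $1$ to each leaf. Let $\Omega$ consist of the original leaves (type 0) and the new endpoints (type 1), with the tree metric $\rho$. Its positive distances lie in $[1,k+2]$. On $\Omega^\lambda$, let the distance between $x\ne x'$ be $(k+3)^{-l}\rho(x_l,x_l')$, where $l$ is the first coordinate in which they differ. This is a metric, because each further coordinate replaces a point by a cluster whose diameter is smaller than all earlier distances. It has $n=2^{\lambda(k+1)}$ points.

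Consider the radius $(k+3)^{-l}r$ with $1\le r<k+3$. The graph is a disjoint union of copies of the graph of radius $r$ on $\Omega$, with each point replaced by a clique of size $N=2^{(\lambda-l)(k+1)}$. A node whose $l$th coordinate has type 0 has maximal degree, so its bias is nonpositive. If $h=\lfloor r\rfloor\in[2,k]$, its degree is $3\cdot2^{h-1}N-1$. Of its neighbors, $2^{h-1}N$ have type 1 and degree $3\cdot2^{h-2}N-1$. Thus at least a third of its neighbors have at most half its degree, and $\beta_i\le-1/6$.

These ranges of radii are disjoint for $l=1,\dots,\lambda$, and outside them all biases vanish. So each of the $2^{-\lambda}n$ nodes with all coordinates of type 0 has $\int_0^\infty\beta_i\,dr/r\le-\frac\lambda6\log\frac{k+1}2$. Finally, $\log\frac{k+1}2\ge\frac12\log(k+1)\ge\frac14\log\log n$. \qed

\section{The case of equality in Euclidean space}\label{euclid}

In an ultrametric space every geometric graph is a disjoint union of cliques, so the bias vanishes whatever the dimension. Euclidean space is much more rigid.

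\begin{Proposition}\label{prop2}
For every $\epsilon>0$ and $D\geq1$ there is $c=c(\epsilon,D)>0$ with the following property. Let $\mu$ be a probability measure on $\R^D$ and let $W$ be a window of length $T\ge1/c$. Then, for all $x$ outside a set of $\mu$-measure at most $e^{-cT}$:
\begin{itemize}
\item[(i)] $\overline\beta_\mu(x)\ge\overline\sigma_\mu(x)-\epsilon$;
\item[(ii)] if $\overline\alpha_\mu(x)\ge\epsilon$, then $\overline\sigma_\mu(x)\ge c$ and $\overline\beta_\mu(x)\ge c$;
\item[(iii)] if $\overline\alpha_\mu(x)\le c$, then $\overline{|\beta_\mu|}(x)\le\epsilon$.
\end{itemize}
\end{Proposition}

{\bf Proof of Proposition \ref{prop2}:}
Suppose that the statement fails for $c=1/j$, for every $j$. After rescaling, we obtain measures $\mu^j$, windows $[e^{-T_j},1]$ with $T_j\ge j$, and sets $E_j$ with $\mu^j(E_j)>e^{-T_j/j}$, such that one of (i)--(iii) fails at each point of $E_j$.

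{\bf Step 1: a limiting law of views.}
The space $\mathcal P\times\R^D$ is separable, so some countable family $(H_l)$ of test functions determines finite Borel measures on it. For fixed $M$, take the exceptional set in (\ref{tight}) and those in (\ref{transport}) for $H_1,\dots,H_M$ with $\gamma=1/M$. Their union has measure less than $e^{-T_j/j}$ for large $j$, so it does not cover $E_j$. By a diagonal choice we find $x_j\in E_j$, for all large $j$, such that the laws
\[
\mathbf P_j=\frac1{T_j}\int_0^{T_j}\delta_{\mu^j_{x_j,e^{-t}}}\,dt
\]
on $\mathcal P$ satisfy
\[
\iint|z|\,dp(z)\,d\mathbf P_j(p)\le D+1,\qquad\int\mathcal DH_l\,d\mathbf P_j\to0\quad\text{for every }l.
\]
The sets $\{p:\int|z|\,dp\le M\}$ are compact, so $(\mathbf P_j)$ is tight. Pass to a subsequence along which $\mathbf P_j$ converges weakly to a law $\mathbf P$ and the same one of (i)--(iii) fails at $x_j$. Write $\mathbf E$ for expectation under $\mathbf P$.

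By (\ref{views}), the map $S$ changes $\mathbf P_j$ by $O(1/T_j)$ in total variation. Since $S$ is continuous, it preserves $\mathbf P$. By Poincar\'e's recurrence theorem, $\mathbf P$-almost every $p$ is recurrent. Such a $p$ has $0\in\spt p$, for otherwise the supports of $S^kp$ would leave every compact set.

For $u\in\{\beta,|\beta|,\sigma\}$, a shift of the variable of integration gives $\int\widetilde u\,d\mathbf P_j=\overline u_{\mu^j}(x_j)+O(1/T_j)$. Let $\alpha(p)$ be the distance from $p$ to the flat measures. Lemma \ref{cont} and weak convergence yield
\begin{equation}\label{limits}
\overline u_{\mu^j}(x_j)\to\mathbf E\widetilde u,\qquad\overline\alpha_{\mu^j}(x_j)\to\mathbf E\alpha.
\end{equation}

{\bf Step 2: the paradox holds under $\mathbf P$.}
We have $\mathbf E\,\mathcal DH_l=0$ for every $l$. This says that the finite measure
\[
d\mathbf Q(p,y)=\frac{dp(y)\,d\mathbf P(p)}{1+w_p(y)}
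\]
is invariant under the involution $(p,y)\mapsto(\tau_yp,-y)$. Fix $r>0$, write $m_y=\nu^p(B(y,r))$, and put
\[
F(p,y)=I[|y|\le r]\,\frac{m_y-m_0}{m_y+m_0}\cdot\frac{e^{|y|}(1+w_p(y))}{m_y+m_0}.
\]
This function is defined $\mathbf Q$-almost everywhere, and $\int|F|\,d\mathbf Q\le1$. With $w=w_p(y)$, the involution replaces $(m_0,m_y,w)$ by $(m_y/w,m_0/w,1/w)$. It therefore changes the sign of $F$, and $\int F\,d\mathbf Q=0$. On the other hand, $2\int F\,d\mathbf Q$ is the $\mathbf P$-expectation of the $\nu^p$-average of $(1-\phi)\phi$ over $B(0,r)$. By (\ref{basic}), $\mathbf E\beta_{\nu^p}(0,r)\ge\mathbf E\sigma_{\nu^p}(0,r)$. Integration over $r$ gives
\begin{equation}\label{feld}
\mathbf E\widetilde\beta\ge\mathbf E\widetilde\sigma.
\end{equation}

{\bf Step 3: the contradiction.}
If (i) fails at $x_j$, then (\ref{limits}) contradicts (\ref{feld}).

If (ii) fails, then $\mathbf E\alpha\ge\epsilon$, and either $\mathbf E\widetilde\sigma=0$ or $\mathbf E\widetilde\beta\le0$. By (\ref{feld}), $\mathbf E\widetilde\sigma=0$ in both cases. So $p$ is recurrent and balanced for $\mathbf Q$-almost every $(p,y)$. By the invariance of $\mathbf Q$, the same is true of $\tau_yp$. Lemma \ref{rigid} shows that $\mathbf P$-almost every $p$ is flat, which contradicts $\mathbf E\alpha\ge\epsilon$.

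If (iii) fails, then $\mathbf E\alpha=0$ and $\mathbf E\widetilde{|\beta|}\ge\epsilon$. This is impossible, because Lebesgue measure on a subspace has zero bias at every radius. \qed

\section{The individual friendship paradox}\label{main}

We can now prove the main results. The first is deterministic.

\begin{Theorem}\label{thm1}
Consider $n\ge16$ points of any metric space, any interval $W\subset(0,\infty)$, and any $\lambda\ge1$.
\begin{itemize}
\item[(a)] There is an absolute constant $C$ such that all but at most $2ne^{-\lambda}$ nodes satisfy
\[
\int_W\beta_i(r)\drr\ge\frac12\int_W\sigma_i(r)\drr-C\lambda\log\log n.
\]
\item[(b)] For every $q>1$ there is a constant $C_q$, depending only on $q$, such that all but at most $2ne^{-\lambda}$ nodes satisfy
\[
\int_W\frac1{d_i}\sum_jA_{ij}\big(I[d_j>d_i]-I[d_j\le d_i/q]\big)\drr\ge-C_q\lambda\log\log n.
\]
The integrand is zero when $d_i=0$.
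\end{itemize}
\end{Theorem}

{\bf Proof of Theorem \ref{thm1}:}
For (a), apply Proposition \ref{prop1} with $\Psi(\phi)=\phi$ and $\gamma=1/8$, and insert the result in (\ref{basic}).

For (b), let $L=(q+1)/(q-1)$, $\Psi(\phi)=\max\{-1,\min\{1,L\phi\}\}$ and $\gamma=1/(2L)$. Then $2\gamma\Psi^2\le\phi\Psi$, so Proposition \ref{prop1} gives $\int_W\av{\Psi}_i\,dr/r\ge-C_q\lambda\log\log n$. It remains to note that $\Psi(\phi_{ij})\le I[d_j>d_i]-I[d_j\le d_i/q]$. \qed

\medskip

Part (b) says that, up to the error term, the more popular friends of a node are at least as frequent as its clearly less popular friends. By Proposition \ref{sharp}, the factor $\log\log n$ and the exponential tail in (a) are optimal up to constants. We do not know whether $\log\log n$ is needed for points in $\R^D$ with $D$ fixed.

The second result decides when the paradox is strict. Averages are taken over $W_n$.

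\begin{Theorem}\label{thm2}
Suppose that Assumption \ref{ass} holds.
\begin{itemize}
\item[(a)] We have $\overline\beta_1\ge\overline\sigma_1-o_P(1)$.
\item[(b)] For every $\epsilon>0$ there is $c>0$, depending only on $\epsilon$ and $D$, such that
\[
\PP\big(\overline\alpha_\mu(X_1)\ge\epsilon,\ \min\{\overline\beta_1,\overline\sigma_1\}<c\big)\to0,\qquad
\PP\big(\overline\alpha_\mu(X_1)\le c,\ \overline{|\beta_1|}>\epsilon\big)\to0.
\]
In particular, $\overline\beta_1=o_P(1)$ if and only if $\overline\alpha_\mu(X_1)=o_P(1)$.
\item[(c)] Let $\mathbf r_n\in W_n$ be independent of the points, with $\log\mathbf r_n$ uniformly distributed. If $\mathcal F_n(\mathbf r_n)=O_P(1)$, then $\overline\alpha_\mu(X_1)=o_P(1)$.
\end{itemize}
\end{Theorem}

{\bf Proof of Theorem \ref{thm2}:}
By Lemma \ref{sample}, the averages $\overline\beta_1$, $\overline{|\beta_1|}$ and $\overline\sigma_1$ differ by $o_P(1)$ from their counterparts for $\mu$ at $X_1$. The length of $W_n$ tends to infinity. So (a) and (b) follow from Proposition \ref{prop2}, applied with $\epsilon/2$, after halving its constant.

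For (c), inequality (\ref{index}) and $\sigma_i\le1$ give, for every $M>0$,
\[
\frac1n\sum_i\sigma_i\le\frac1n\sum_iI[d_i\le M]+\min\Big\{1,\frac{\mathcal F_n}{2M}\Big\}.
\]
Taking expectations at the radius $\mathbf r_n$ and using exchangeability, we obtain
\[
\E\overline\sigma_1\le\PP(d_1(r_n)\le M)+\E\min\Big\{1,\frac{\mathcal F_n(\mathbf r_n)}{2M}\Big\}.
\]
Let $n\to\infty$ and then $M\to\infty$. This gives $\overline\sigma_1=o_P(1)$, and (b) completes the proof. \qed

\medskip

For a fixed $\mu$ there is also an almost sure statement. Apply Proposition \ref{prop2} to the windows $[e^{-T},1]$ with integer $T$, and use the Borel--Cantelli lemma. For $\mu$-almost every $x$ we get $\liminf_{T\to\infty}\overline\beta_\mu(x)\ge0$, and $\overline\beta_\mu(x)\to0$ if and only if $\overline\alpha_\mu(x)\to0$.

The smooth densities of \cite{Y26} have $\alpha_\mu(x,r)\to0$ on the circle, so they belong to the case of equality. Part (c) is a converse: no distribution outside this case has a bounded index over a growing range of scales. The opposite behavior occurs for the natural measures on the middle-thirds Cantor set, the Koch curve and the Sierpi\'nski triangle and carpet. RGGs with self-similar node distributions were studied in \cite{D18}.

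\begin{Corollary}\label{cor}
Let $\mu$ be a fixed Ahlfors regular probability measure on $\R^D$ of noninteger dimension $s>0$. That is, for some $K\geq1$,
\[
K^{-1}r^s\le\mu(B(x,r))\le Kr^s\qquad(x\in\spt\mu,\ 0<r\le1).
\]
Suppose that $R_n\to0$, $R_n/r_n\to\infty$ and $nr_n^s\to\infty$. Then there is $c=c(\mu)>0$ such that the proportion of nodes with $\overline\beta_i\ge c$ tends to one in probability. Moreover, with probability tending to one,
\[
\mathcal F_n(r)\ge c\,nr^s
\]
for a proportion at least $c$ of the radii $r\in[r_n,R_n]$.
\end{Corollary}

{\bf Proof of Corollary \ref{cor}:}
Suppose that $x_j\in\spt\mu$, $t_j\to0$, and $\mu_{x_j,t_j}$ converges to a flat measure of dimension $k$. Then $m(x_j,bt_j)/m(x_j,t_j)\to b^k$ for every $b>0$. For large $j$ this ratio lies between $K^{-2}b^s$ and $K^2b^s$, so $k=s$, which is impossible. Since the set of flat measures is compact, there is $\epsilon>0$ with $\alpha_\mu(x,r)\ge\epsilon$ for all $x\in\spt\mu$ and all small $r$.

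By Theorem \ref{thm2}(b) and exchangeability, there is $c_0>0$ such that a proportion $1-o_P(1)$ of the nodes have $\overline\beta_i\ge c_0$ and $\overline\sigma_i\ge c_0$. Put
\[
Y(r)=\frac1n\sum_i\sigma_i(r)\,I\Big[d_i(r)\ge\frac{nr^s}{2K}\Big]\in[0,1].
\]
By Chebyshev's inequality, $\PP(d_1(r)<nr^s/(2K))\to0$ uniformly on $W_n$. Hence $\overline Y\ge c_0/2$ with probability tending to one. On this event $Y(r)\ge c_0/4$ for a proportion at least $c_0/4$ of the radii. Finally, (\ref{index}) gives $\mathcal F_n(r)\ge K^{-1}nr^sY(r)$. \qed

\medskip

Here $nr^s$ is the order of the mean degree. The conclusion cannot hold at every radius: on a Cantor set with large gaps, there are arbitrarily small radii at which the graph is a disjoint union of cliques and $\mathcal F_n=0$.

\section{Proof of lemmas}\label{proofs}

\subsection{Proof of Lemma \ref{expo}}

Put $\theta=\gamma/(20\ell)$ and $h_t=e^{-\theta Z_t}$. Set $v_u=0$ for $u<0$ and
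\[
\widehat v_t=v_t+\ell\int_{t-\ell}^tv_u\,du.
\]
By the Cauchy--Schwarz inequality, $|g_t|\le\sqrt{v_t}$. Hence $|g_t+\gamma v_t|\le\min\{3\sqrt{v_t},4\}$, and
\[
|Z_t-Z_{t-\ell}|^2\le9\ell\int_{t-\ell}^tv_u\,du,\qquad|Z_t-Z_u|\le4\ell\quad\text{if }|t-u|\le\ell.
\]
Together with (\ref{slow}), this shows that whenever $k_t(x,y)>0$,
\[
|Z_t(x)-Z_t(y)|^2\le27\big(\widehat v_t(x)+\widehat v_t(y)\big),\qquad|Z_t(x)-Z_t(y)|\le10\ell.
\]
Since $10\theta\ell\le1/2$, the ratio $h_t(x)/h_t(y)$ lies in $[1/2,2]$ for such pairs. Likewise $h_t\le2h_u$ if $|t-u|\le\ell$. For $k_t(x,y)>0$, the mean value theorem gives
\begin{align*}
\tfrac12|a_t(x,y)|\,|h_t(x)-h_t(y)|
&\le\theta|a_t(x,y)|\,|Z_t(x)-Z_t(y)|\min\{h_t(x),h_t(y)\}\\
&\le\frac\gamma2a_t(x,y)^2h_t(x)+\frac{27\theta^2}{2\gamma}\big(h_t(x)\widehat v_t(x)+h_t(y)\widehat v_t(y)\big).
\end{align*}
The kernel $a_tk_t$ is antisymmetric, so
\begin{align*}
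\Big|\int h_tg_t\,d\mu\Big|
&=\frac12\Big|\iint\big(h_t(x)-h_t(y)\big)a_t(x,y)k_t(x,y)\,d\mu(x)\,d\mu(y)\Big|\\
&\le\frac\gamma2\int h_tv_t\,d\mu+\frac{27\theta^2}\gamma\int h_t\widehat v_t\,d\mu.
\end{align*}
By Fubini's theorem, $\int_0^Th_t\widehat v_t\,dt\le(1+2\ell^2)\int_0^Th_tv_t\,dt$ at every point of $\Omega$. Moreover, $27\theta^2(1+2\ell^2)/\gamma\le81\gamma/400<\gamma/2$. Therefore
\[
\int_0^T\Big|\int h_tg_t\,d\mu\Big|\,dt\le\gamma\int_0^T\!\!\int h_tv_t\,d\mu\,dt,
\]
and
\[
\int h_T\,d\mu=1-\theta\int_0^T\!\!\int h_t(g_t+\gamma v_t)\,d\mu\,dt\le1.
\]
\qed

\subsection{Proof of Lemma \ref{near}}

Let $N^\pm$ be the set of indices of the points in $B(x_i,e^{\pm2\eta}r)$, with $i$ included, and put $d^\pm=|N^\pm|-1$. Since $\eta\le e^{-2\eta}$, we have $j\in N^-$. Hence $d^-\ge1$ and $|N^-|\le2d^-$.

For $l\in\{i,j\}$, let $N_l$ be the set of indices of the points in $B(x_l,r)$. The inequalities $e^{-2\eta}+\eta\le1$ and $1+\eta\le e^{2\eta}$ give $N^-\subset N_l\subset N^+$. So $d^-\le d_l\le d^+$, which proves the first bound. It also shows that $1-d^-/d_l\le\omega$.

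Because $\Psi(0)=0$, we have $|\Psi|\le L$, and the node $l$ may be included in its own sum:
\[
\av{\Psi}_l=\frac1{d_l}\sum_{k\in N_l}\Psi\Big(\tanh\Big(\frac12\log\frac{d_k}{d_l}\Big)\Big).
\]
Restricting the sum to $N^-$ changes this by at most $L\omega$. Then replacing the factor $1/d_l$ by $1/d^-$ changes it by at most $2L\omega$. Finally, replacing $d_l$ by $d^-$ inside $\Psi$ changes it by at most $L\omega$. The resulting expression does not depend on $l$, which proves the second bound. \qed

\subsection{Proof of Lemma \ref{typical}}

{\bf Proof of (\ref{tight}):}
Differentiation gives $\int|z|\,d\mu_{x,e^{-t}}(z)=-\frac d{dt}\log w_\mu(x,e^{-t})$. So the average in (\ref{tight}) equals $T^{-1}\log\big(w_\mu(x,1)/w_\mu(x,e^{-T})\big)$. Partition $\R^D$ into cubes $Q$ of side $e^{-T}$. For $x\in Q$ we have $w_\mu(x,e^{-T})\ge e^{-\sqrt D}\mu(Q)$. Hence
\[
\int\frac{w_\mu(x,1)}{w_\mu(x,e^{-T})}\,d\mu(x)
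=\iint\frac{e^{-|x-z|}}{w_\mu(x,e^{-T})}\,d\mu(x)\,d\mu(z)
\le e^{\sqrt D}\sup_z\sum_Qe^{-\operatorname{dist}(z,Q)}\le C_De^{DT}.
\]
Markov's inequality gives (\ref{tight}).

{\bf Proof of (\ref{transport}):}
Let $r=e^{-t}$ and $R=R(H)$. Put
\[
a_t(x,y)=H\Big(\mu_{x,r},\frac{y-x}r\Big)-H\Big(\mu_{y,r},\frac{x-y}r\Big),\qquad
k_t^*(x,y)=\frac{e^{-|x-y|/r}}{w_\mu(x,r)+w_\mu(y,r)},
\]
and $k_t=k_t^*I[|x-y|\le Rr]$. Then $\int k_t^*(x,y)\,d\mu(y)\le1$ and $a_tk_t=a_tk_t^*$. By (\ref{views}), the function $g_t$ of Lemma \ref{expo} is $g_t(x)=\mathcal DH(\mu_{x,r})$.

Move $x$ by a distance $\eta r$ with $\eta\le1$. Both $e^{-|z-x|/r}$ and $w_\mu(x,r)$ change by factors in $[e^{-\eta},e^\eta]$. So $\mu_{x,r}$ moves by at most $e^{2\eta}-1+\eta\le8\eta$. It follows that $a_t(x,y)$ changes by $O(\eta)$, with a constant depending only on $H$, while $k_t^*(x,y)$ changes by a factor in $[e^{-2\eta},e^{2\eta}]$. Thus $g_t$ is $C_He^t$-Lipschitz, where $C_H$ depends only on $H$.

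Take $v_t=1$. If $k_t(x,y)>0$, then $|Z_{t-\ell}(x)-Z_{t-\ell}(y)|\le C_HRe^{-\ell}$. So (\ref{slow}) holds for some $\ell=\ell(H)$. Lemma \ref{expo} gives
\[
\mu\Big\{\int_0^Tg_t\,dt<-2\gamma T\Big\}=\mu\{Z_T<-\gamma T\}\le e^{-\gamma^2T/(20\ell)}.
\]
The same bound for $-H$ completes the proof. \qed

\subsection{Proof of Lemma \ref{cont}}

Let $p_j\to p$, and write $\nu_j=\nu^{p_j}$ and $\nu=\nu^p$. Then $\nu_j\to\nu$ vaguely. For all but countably many $r>0$,
\[
\nu\{z:|z|=r\}=0,\qquad(\nu\otimes\nu)\{(y,z):|y-z|=r\}=0.
\]
Fix such an $r$. Then $\nu_j(B(0,r))\to\nu(B(0,r))>0$, and the normalized restrictions to $B(0,r)$ converge weakly. For $\nu$-almost every $y$, and every sequence $y_j\to y$, we also have $\nu_j(B(y_j,r))\to\nu(B(y,r))$. These masses are at most $e^{2r}$ when the centers lie in $B(0,r)$. By the extended continuous mapping theorem, $\beta_{\nu_j}(0,r)\to\beta_\nu(0,r)$ and $\sigma_{\nu_j}(0,r)\to\sigma_\nu(0,r)$. Dominated convergence in $r$ proves the lemma. \qed

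\subsection{Proof of Lemma \ref{rigid}}

Let $\nu=\nu^p$ and $\Sigma=\spt\nu$, and let $V$ be the linear span of $\Sigma$. We may assume that $k=\dim V\ge1$. Let $\Sigma_0$ be the set of $y\in\Sigma$ for which $\tau_yp$ is recurrent and balanced. It has full measure, so it is dense in $\Sigma$. All derivatives below are taken within $V$.

{\bf Step 1: the support determines gradients.}
Let $f$ be smooth on $V$ and let $y\in\Sigma_0$. We claim that
\begin{equation}\label{grad}
f(z)-f(y)=O(|z-y|^2)\ \text{ for }z\in\Sigma\text{ near }y\quad\Longrightarrow\quad\nabla f(y)=0.
\end{equation}
The support of $S^l\tau_yp$ is $2^l(\Sigma-y)$. By recurrence, every $\xi\in\Sigma-y$ is a limit of points $2^{k_l}(z_l-y)$ with $z_l\in\Sigma$ and $k_l\to\infty$. Hence
\[
\nabla f(y)\cdot\xi=\lim_l2^{k_l}\big(f(z_l)-f(y)\big)=0.
\]
Since $0\in\Sigma$, the set $\Sigma-y$ spans $V$. This proves (\ref{grad}).

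{\bf Step 2: Gaussian convolutions are constant.}
For $b>0$ and $z\in V$ put
\[
G_b(z)=\int e^{-|z-u|^2/(2b^2)}d\nu(u)=\int_0^\infty m(z,r)\frac r{b^2}e^{-r^2/(2b^2)}dr.
\]
Since $\int e^{-|u|}d\nu(u)=1$, the first integral extends to an entire function of $z$. So $G_b$ is real analytic on $V$.

Let $y\in\Sigma_0$. Then $\sigma_\nu(y,r)=0$ for almost every $r$. By Fubini's theorem, $\nu$-almost every $z$ satisfies $m(z,r)=m(y,r)$ for almost every $r\ge|z-y|$. For such $z$ with $|z-y|<1$, only the radii $r<|z-y|$ contribute to $G_b(z)-G_b(y)$, and
\[
|G_b(z)-G_b(y)|\le m(y,2)\,|z-y|^2/b^2.
\]
By continuity this holds for every $z\in\Sigma$ with $|z-y|<1$. So (\ref{grad}) gives $\nabla G_b=0$ on $\Sigma_0$, and hence on $\Sigma$. Each first derivative of $G_b$ now vanishes on $\Sigma$, so (\ref{grad}) applies to it as well. By induction, all derivatives of $G_b$ of positive order vanish on $\Sigma$. By analyticity, $G_b$ is constant on $V$.

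{\bf Step 3: conclusion.}
The measure with density $(2\pi b^2)^{-k/2}G_b$ on $V$ is the convolution of $\nu$ with a centered Gaussian law on $V$. It converges vaguely to $\nu$ as $b\to0$, again because $\int e^{-|u|}d\nu(u)<\infty$. Each of these measures is a multiple of Lebesgue measure on $V$, and therefore so is $\nu$. \qed

\subsection{Proof of Lemma \ref{sample}}

A ball of radius $2r$ is covered by a bounded number $C_D$ of sets of diameter at most $r$. The integral of $1/m(x,r)$ over each of them, with respect to $\mu$, is at most one. Hence
\[
\E\frac{m(X_1,2r)}{m(X_1,r)}=\int\!\!\int_{B(z,2r)}\frac{d\mu(x)}{m(x,r)}\,d\mu(z)\le C_D.
\]
So $m(X_1,2r)\le Km(X_1,r)$ outside an event of probability $C_D/K$. Also $nm(X_1,r)\ge nm(X_1,r_n)\to\infty$ in probability. The quantities in the lemma are bounded. It therefore suffices to fix $K\geq1$, to condition on $X_1=x$ with $m(x,2r)\le Km(x,r)$, and to prove convergence in probability as $N=nm(x,r)\to\infty$, uniformly in $\mu$, $x$ and $r$.

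For $y\in B(x,r)$ put $q(y)=m(y,r)/m(x,r)\le K$. Given also $X_2=y$, the variable $d_2-1$ is binomial with parameters $n-2$ and $m(y,r)$. So the conditional mean of $|d_2-Nq(y)|$ is at most $\sqrt{KN}+1$. For $N\geq1$ this gives
\begin{equation}\label{degs}
\E\Big[\frac1N\sum_jA_{1j}\Big|\frac{d_j}N-q(X_j)\Big|\ \Big|\ X_1=x\Big]\le2\sqrt{K/N}.
\end{equation}
Let $f$ be Lipschitz on $[0,\infty)$, and let $f_0$ be the $\mu$-average of $f(q(y))$ over $B(x,r)$. The sum $N^{-1}\sum_jA_{1j}f(q(X_j))$ has conditional mean $(1-1/n)f_0$ and conditional variance at most $N^{-1}\max_{[0,K]}f^2$. Since $n\ge N$, it equals $f_0+o_P(1)$. Taking $f=1$ gives $d_1/N=1+o_P(1)$. For a neighbor $j$ of node 1,
\[
\Big|\frac{d_j}{d_1}-q(X_j)\Big|\le\frac N{d_1}\Big|\frac{d_j}N-q(X_j)\Big|+K\Big|\frac N{d_1}-1\Big|.
\]
Combined with (\ref{degs}), this yields
\[
\frac1{d_1}\sum_jA_{1j}f\Big(\frac{d_j}{d_1}\Big)=f_0+o_P(1),
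\]
where the error bounds depend only on $K$, $f$ and $N$. The choices $f(q)=q-1$ and $f(q)=(q-1)^2/(q+1)^2$ prove the lemma. \qed

\end{document}
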